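\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A robust fundamental theorem of asset pricing for continuous prices under partial information and short selling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a frictionless continuous time market in which the seller of a claim has partial information and cannot sell certain assets short. Prices are continuous but need not be adapted or semimartingales, and each strategy has bounded trading volume. We perturb the market by changing the prices slightly and delivering the information slightly earlier. We prove that all sufficiently small perturbations are free of ordinary arbitrage if and only if all sufficiently small perturbations have an equivalent measure making the optional projection of the prices a martingale (a super-martingale for the constrained assets). Neither kind of perturbation can be left out. Under this condition there is no duality gap for non-negative claims, and every finite price is attained by a hedge.

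The condition holds for every positive continuous process with a fixed initial value and conditional full support, as soon as information is delayed by a fixed positive amount. In particular, the fractional Black--Scholes model has such martingale measures under any positive delay. When past prices are observed with a given delay, the price of a non-negative lower semi-continuous path-dependent claim is the same in all these models with the same initial value.
\end{abstract}

\section{Introduction}

This paper takes the pricing problem of Dahl~\cite{Dahl} to continuous time. A seller looks for the smallest initial capital from which she can cover a claim $B$ almost surely. She trades at the true prices $S$, but decides on the basis of a filtration $\mb{G}$ to which $S$ need not be adapted, and some assets cannot be sold short. In discrete time, Dahl describes the dual problem by measures under which the optional projection of $S$ is a martingale or a super-martingale, and she asks for a continuous time version.

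Two difficulties arise in continuous time. Absence of arbitrage no longer guarantees that such measures exist. Moreover, the theory of Delbaen and Schachermayer~\cite{DS} stops and switches strategies according to their current wealth, which our seller cannot see.

Our main result, Theorem~\ref{thm:main}, overcomes both difficulties for markets that are \emph{robustly free of arbitrage}. This means that no arbitrage appears when the prices are changed slightly and the seller gets her information slightly earlier. For continuous prices and strategies of bounded volume, we show that this property is equivalent to the existence of martingale measures for all nearby markets. The key step is an a priori bound on the volume of trade. A slightly faster trader knows in advance when the seller is about to trade heavily, and can copy her on exactly those occasions. If the volume is large enough, a small improvement in the prices turns this copy into an arbitrage.

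The results have the following features.
\begin{itemize}
\item The no-arbitrage condition involves no limits of strategies. The prices need not be semimartingales, and a fully informed trader may have arbitrage.
\item Under the condition, strong duality holds for every non-negative claim and every set of constrained assets. A finite price is attained by an actual strategy (Theorem~\ref{thm:duality}).
\item The condition holds for positive continuous processes with a fixed initial value and conditional full support, observed with any fixed positive delay or through additive white noise (Theorem~\ref{thm:cfs}). This includes geometric fractional Brownian motion with any Hurst parameter.
\item In these models, short selling and borrowing constraints do not affect the price of a non-negative claim (Theorem~\ref{thm:sell}). For a given observation delay and initial value, non-negative lower semi-continuous functionals of the path have a model-independent price (Theorem~\ref{thm:free}).
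\end{itemize}
A market with adapted continuous prices is never robustly free of arbitrage. Our results therefore complement the full information theory and do not contain it.

The discrete time fundamental theorem under restricted information is due to Kabanov and Stricker~\cite{KS}. The closest result in continuous time is by Cuchiero, Klein and Teichmann~\cite{CKT}, who allow infinitely many assets and need no path regularity. Their no free lunch condition is imposed on an $L^p$-closure of the hedgeable claims, and their superhedges are elements of this closure. Limmer and Meyer-Brandis~\cite{LM} show that delays preserve that condition. In contrast, we derive closedness from a condition on single strategies, and we show that a delay creates martingale measures where there were none. Dolinsky and Zouari~\cite{DZ} use Girsanov's theorem to prove that, in the Black--Scholes model with delay, the price of a claim $g(S(T))$ is given by the concave envelope of $g$. Theorem~\ref{thm:free} extends this to path-dependent claims, several assets and non-semimartingale prices.

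Fractional Brownian motion with Hurst parameter different from $1/2$ has no equivalent martingale measure, see Rogers~\cite{Rogers}. One known way to remove its arbitrage is to impose a waiting time between trades, see Cheridito~\cite{Cheridito}, Jarrow, Protter and Sayit~\cite{JPS} and Bender, Sottinen and Valkeila~\cite{BSV}. Another is to charge transaction costs: Guasoni, R\'asonyi and Schachermayer~\cite{GRS} prove that conditional full support yields consistent price systems. Theorem~\ref{thm:cfs} is the counterpart of their theorem for partial information, with continuous trading, no costs and an exact martingale property. The transaction cost analogue of our model independence is due to Dolinsky and Soner~\cite{DSo}.

We also borrow two ideas from the theory of transaction costs. Requiring no arbitrage on slightly better terms goes back to Schachermayer~\cite{S04}. Deducing closedness from a bound on total variation follows Campi and Schachermayer~\cite{CS} and Guasoni, L\'epinette and R\'asonyi~\cite{GLR}. In those papers the bound comes from the costs, whereas here it must come from the lack of information.

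Section~\ref{sec:model} sets up the market. Section~\ref{sec:main} proves the main theorem and shows that both perturbations are needed. Section~\ref{sec:duality} establishes strong duality. Section~\ref{sec:cfs} treats delayed and noisy information and ends with an example, and Section~\ref{sec:concl} lists open questions.

\section{Continuous time pricing with constraints and partial information}
\label{sec:model}

Let $(\Omega,\mc{F},P)$ be a complete probability space and let $0<T<\infty$. There is a bond with constant price $1$. The prices of $N$ risky assets form a process $S=(S_1,\ldots,S_N)$ with continuous paths in $\mb{R}^N$. We write $|\cdot|$ for the Euclidean norm, $\|x\|:=\sup_{t\le T}|x(t)|$, and
\[
w_S:=1+\|S\|.
\]
The seller's information is a right-continuous filtration $\mb{G}=(\mc{G}_t)_{t\in[0,T]}$ containing the null sets. We assume no relation between $S$ and $\mb{G}$, and $\mc{G}_T$ may be smaller than $\mc{F}$. Assets in $I_1\subseteq\{1,\ldots,N\}$ cannot be sold short, and $I_2$ denotes the remaining assets.

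A \emph{trading strategy} is an adapted, right-continuous, $\mb{R}^N$-valued process $H$ of finite variation with $H(T)=0$. Its trades form the measure $dH$ on $[0,T]$ given by $dH([0,t])=H(t)$, which includes the initial purchase and the final liquidation. Its \emph{volume} is the total variation
\begin{equation}
\label{eq:vol}
\Vol(H):=|dH|([0,T])=\sup\Big\{\int_{[0,T]}\psi\cdot dH : \psi\mbox{ continuous},\ \|\psi\|\le1\Big\}.
\end{equation}
Let $\mc{H}(\mb{G})$ be the convex cone of strategies with $\Vol(H)\in L^\infty$ and $H_j\ge0$ for $j\in I_1$. The bound on the volume may depend on the strategy.

As in \cite{KS}, trades are settled in the bond at the true prices. With initial capital $v$, the bond holding at time $t$ is $v-\int_{[0,t]}S\cdot dH$, and the seller need not observe it. (In \cite{Dahl} the bond holding must also be adapted. We do not require this, since it would forbid every trade whose cost is unknown to the seller.) The terminal gain is the pathwise integral
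\[
V_S(H):=-\int_{[0,T]}S(t)\cdot dH(t).
\]
For any other continuous process $\tilde S$ we have
\begin{equation}
\label{eq:lip}
|V_S(H)|\le w_S\Vol(H),\qquad |V_{\tilde S}(H)-V_S(H)|\le\|\tilde S-S\|\,\Vol(H).
\end{equation}
The market $(S,\mb{G})$ is \emph{free of arbitrage} if $H\in\mc{H}(\mb{G})$ and $V_S(H)\ge0$ a.s.\ imply $V_S(H)=0$ a.s. The seller's problem for an $\mc{F}$-measurable claim $B\ge0$ is
\begin{equation}
\label{eq:primal}
\pi(B):=\inf\{v\in\mb{R} : v+V_S(H)\ge B\mbox{ a.s.\ for some }H\in\mc{H}(\mb{G})\},
\end{equation}
where $\inf\emptyset=\infty$.

Let $\mc{M}^a(S,\mb{G})$ be the set of probability measures $Q\ll P$ such that $\mb{E}_Q[w_S]<\infty$ and, for all $t\le u$,
\begin{equation}
\label{eq:mart}
\begin{array}{ll}
\mb{E}_Q[S_i(u)-S_i(t)\,|\,\mc{G}_t]=0 &\mbox{for } i\in I_2,\\[\smallskipamount]
\mb{E}_Q[S_j(u)-S_j(t)\,|\,\mc{G}_t]\le0 &\mbox{for } j\in I_1.
\end{array}
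\end{equation}
Thus the components of the projection $\mb{E}_Q[S(t)|\mc{G}_t]$ are martingales and super-martingales, respectively. We call these measures \emph{martingale measures} for short. Those equivalent to $P$ form the set $\mc{M}^e(S,\mb{G})$.

\subsection{Two lemmas}

Both lemmas are of a standard type. We prove them in the form that we need.

\begin{lemma}
\label{lem:weak}
Let $Q\ll P$ and $\mb{E}_Q[w_S]<\infty$. Then \eqref{eq:mart} holds if and only if $\mb{E}_Q[V_S(H)]\le0$ for all $H\in\mc{H}(\mb{G})$.
\end{lemma}

\begin{proof}
$\Leftarrow$: For $t<u$ and $A\in\mc{G}_t$, the strategy $1_A1_{[t,u)}e_i$ has gain $1_A(S_i(u)-S_i(t))$. Its negative is also allowed if $i\in I_2$.

$\Rightarrow$: For a partition $0=t_0<\cdots<t_m=T$, summation by parts gives
\[
\sum_{k<m}H(t_k)\cdot\big(S(t_{k+1})-S(t_k)\big)=-S(0)\cdot H(0)-\sum_{k<m}S(t_{k+1})\cdot\big(H(t_{k+1})-H(t_k)\big).
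\]
The left side has non-positive $Q$-expectation. The right side is dominated by $w_S\Vol(H)$ and tends to $V_S(H)$ as the mesh tends to $0$.
\end{proof}

The second half of this proof works for any filtration and needs no reference measure $P$.

\begin{lemma}
\label{lem:compact}
Let $H^n\in\mc{H}(\mb{G})$ satisfy $\Vol(H^n)\le K$ for a constant $K$. Then there are convex combinations $\bar H^n$ of $H^n,H^{n+1},\ldots$ and a strategy $H\in\mc{H}(\mb{G})$ such that $V_S(\bar H^n)\to V_S(H)$ a.s.
\end{lemma}

\begin{proof}
Since $|H^n(t)|\le K$, the sequence is bounded in $L^2(P\otimes dt)$. By weak compactness and Mazur's lemma, suitable convex combinations $\bar H^n$ converge in this space. After passing to a subsequence, they converge in $L^2([0,T])$ for almost every $\omega$.

Fix such an $\omega$. For a continuously differentiable $\phi$, the integrals
\[
\int_{[0,T]}\phi\cdot d\bar H^n=-\int_0^T\phi'(t)\cdot\bar H^n(t)\,dt
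\]
converge. As the volumes are bounded, the integrals on the left converge for every continuous $\phi$. The limit is $\int\phi\cdot d\mu$ for a measure $\mu$ with total mass $0$ and total variation at most $K$. Put $H(t):=\mu([0,t])$. The choice $\phi=S(\cdot,\omega)$ gives $V_S(\bar H^n)\to V_S(H)$.

Integrating by parts again shows that $H$ is the $L^2([0,T])$-limit of $\bar H^n$. Hence
\[
H(t)=\lim_{k\to\infty}\lim_{n\to\infty}k\int_t^{t+1/k}\bar H^n(s)\,ds,\qquad t<T.
\]
So $H$ satisfies the sign constraints, and it is adapted because $\mb{G}$ is right-continuous and contains the null sets.
\end{proof}

\section{The main theorem}
\label{sec:main}

For $h>0$, let $\mb{G}^h$ be the filtration $\mc{G}^h_t:=\mc{G}_{(t+h)\wedge T}$. It delivers the seller's own information $h$ time units earlier. An \emph{$(\eps,h)$-perturbation} of $(S,\mb{G})$ is a market $(\tilde S,\mb{G}^h)$, where $\tilde S$ is any continuous process on $(\Omega,\mc{F},P)$ with
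\[
\|\tilde S-S\|\le\eps w_S\quad\mbox{a.s.}
\]
We say that $(S,\mb{G})$ has a \emph{volume bound} $K\in(0,\infty)$ if
\begin{equation}
\label{eq:vb}
H\in\mc{H}(\mb{G}),\quad V_S(H)\ge-c\,w_S\mbox{ a.s.}\quad\Longrightarrow\quad\Vol(H)\le cK\mbox{ a.s.}
\end{equation}
for every constant $c\ge0$. By scaling, it is enough to check $c=1$.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\eps,h>0$, every $(\eps,h)$-perturbation is free of arbitrage.
\item[(b)] For some $\eps,h>0$, every $(\eps,h)$-perturbation satisfies $\mc{M}^e(\tilde S,\mb{G}^h)\ne\emptyset$.
\item[(c)] For some $h>0$, the market $(S,\mb{G}^h)$ has a volume bound.
\end{enumerate}
In particular, (a) implies $\mc{M}^e(S,\mb{G})\ne\emptyset$.
\end{theorem}

A market satisfying (a) is called \emph{robustly free of arbitrage}.

\begin{proof}
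Lemma~\ref{lem:weak} gives (b)$\Rightarrow$(a). Claims 1 and 2 below prove (a)$\Rightarrow$(c), and Claims 3 and 4 prove (c)$\Rightarrow$(b). We write $w=w_S$.

\medskip
\emph{Claim 1:} Assume (a) and put $\rho:=\eps/3$. If $H\in\mc{H}(\mb{G}^h)$ and $V_S(H)+\rho w\Vol(H)\ge0$ a.s., then $H=0$.

\smallskip
\emph{Proof of Claim 1:} Let $(\psi_n)$ be dense in the unit ball of $C([0,T],\mb{R}^N)$. Let $\nu(\omega)$ be the first $n$ with $\int\psi_n\cdot dH\ge\frac12\Vol(H)$. By \eqref{eq:vol}, $\nu$ is finite and measurable. The process $\tilde S:=S-\eps w\psi_\nu$ defines an $(\eps,h)$-perturbation, and
\[
V_{\tilde S}(H)\ge V_S(H)+\tfrac{\eps}{2}\,w\Vol(H)\ge\tfrac{\eps}{6}\,w\Vol(H).
\]
Since this perturbation is free of arbitrage, $\Vol(H)=0$ a.s.

\medskip
\emph{Claim 2:} Under (a), the market $(S,\mb{G}^{h/2})$ has a volume bound.

\smallskip
\emph{Proof of Claim 2:} Fix a partition $0=t_0<\cdots<t_m=T$ with mesh at most $h/2$, and define the constants
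\[
K_0:=0,\qquad K_{k+1}:=K_k+(1+2K_k)/\rho.
\]
Let $H\in\mc{H}(\mb{G}^{h/2})$ satisfy $V_S(H)\ge-w$. Put $\ell_0:=|dH|([0,t_1])$ and $\ell_k:=|dH|((t_k,t_{k+1}])$ for $1\le k<m$. The variable $\ell_k$ is measurable with respect to
\[
\mc{G}^{h/2}_{t_{k+1}}\subseteq\mc{G}^h_{t_k}.
\]
In other words, a trader with information $\mb{G}^h$ knows at the start of each interval how much $H$ will trade in it.

We show by induction that $\sum_{j<k}\ell_j\le K_k$. This is trivial for $k=0$. Assume it for some $k<m$, and let
\[
A:=\{\ell_k>(1+2K_k)/\rho\}\in\mc{G}^h_{t_k},\qquad H':=1_A1_{[t_k,T]}H.
\]
Then $H'\in\mc{H}(\mb{G}^h)$ and $\Vol(H')\ge1_A\ell_k$. On $A$, the strategy $H'$ is obtained from $H$ by postponing all earlier trades to time $t_k$. Therefore
\[
V_S(H')=1_A\Big(V_S(H)+\int_{[0,t_k]}\big(S(t)-S(t_k)\big)\cdot dH(t)\Big)\ge-1_A(1+2K_k)\,w,
\]
where the integral vanishes if $k=0$. Thus $V_S(H')+\rho w\Vol(H')\ge0$. Claim 1 gives $H'=0$, so $P(A)=0$. This completes the induction, and $\Vol(H)\le K_m$.

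\medskip
\emph{Claim 3:} If $(S,\mb{G}^h)$ has the volume bound $K$ and $\eps:=\min\{1,1/(2K)\}$, then every $(\eps,h)$-perturbation has the volume bound $4K$.

\smallskip
\emph{Proof of Claim 3:} Let $H\in\mc{H}(\mb{G}^h)$ satisfy $V_{\tilde S}(H)\ge-w_{\tilde S}$, and let $M<\infty$ be the essential supremum of $\Vol(H)$. Since $w_{\tilde S}\le2w$, \eqref{eq:lip} gives $V_S(H)\ge-(2+\eps M)w$. Hence $M\le(2+\eps M)K\le2K+M/2$.

\medskip
\emph{Claim 4:} If a market $(S,\mb{G})$ has a volume bound, then the cone
\begin{equation}
\label{eq:cone}
C:=\{f\in L^\infty : f\le V_S(H)/w_S\mbox{ for some }H\in\mc{H}(\mb{G})\}
\end{equation}
is weak$^*$ closed, and $\mc{M}^e(S,\mb{G})\ne\emptyset$.

\smallskip
\emph{Proof of Claim 4:} Suppose $f_n\le V_S(H^n)/w_S$, $|f_n|\le c$ and $f_n\to f$ a.s. By \eqref{eq:vb}, $\Vol(H^n)\le cK$. Lemma~\ref{lem:compact} gives $H\in\mc{H}(\mb{G})$ with $f\le V_S(H)/w_S$. So $C$ is weak$^*$ closed by Theorem~\ref{thm:app}(i). Also, \eqref{eq:vb} with $c=0$ shows that $C\cap L^\infty_+=\{0\}$.

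Every non-zero $y$ in the polar cone $C^\circ\subseteq L^1_+$ defines a probability measure by
\begin{equation}
\label{eq:Qy}
\frac{dQ_y}{dP}:=\frac{y/w_S}{\mb{E}[y/w_S]},
\end{equation}
and $w_S$ is $Q_y$-integrable. For $H\in\mc{H}(\mb{G})$, the variable $V_S(H)/w_S$ is bounded by \eqref{eq:lip}, so it belongs to $C$. Hence $Q_y\in\mc{M}^a(S,\mb{G})$ by Lemma~\ref{lem:weak}. By Theorem~\ref{thm:app}(iii) we can take $y>0$, and then $Q_y\sim P$.

\medskip
Applying Claim 4 to the perturbations in Claim 3 proves (b). The last assertion follows from $\mc{M}^e(S,\mb{G}^h)\subseteq\mc{M}^e(S,\mb{G})$.
\end{proof}

\begin{remark}
If $S$ is $\mb{G}$-adapted, the seller can buy one share and sell it as soon as its price has moved by $\rho$, or at time $T$ otherwise. This contradicts Claim 1. So condition (a) concerns sellers who really are uncertain about current prices.
\end{remark}

On the other hand, robustness with respect to the prices can be achieved by an arbitrarily small change of the model. Enlarge the probability space by a process $\xi$, independent of $\mc{F}$, whose support is the closed unit ball of $C([0,T],\mb{R}^N)$. The seller's information stays the same.

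\begin{proposition}
Assume that $(S,\mb{G}^h)$ is free of arbitrage for some $h>0$. For every $\eta\in(0,1]$, the market with prices $\hat S:=S+\eta w_S\xi$ and information $\mb{G}$ is robustly free of arbitrage.
\end{proposition}

\begin{proof}
We have $w_{\hat S}\le2w_S$. If $H$ has a non-negative gain in an $(\eta/4,h)$-perturbation of $(\hat S,\mb{G})$, then \eqref{eq:lip} gives
\[
V_S(H)\ge\eta w_S\int_{[0,T]}\xi\cdot dH-\tfrac{\eta}{2}\,w_S\Vol(H)\quad\mbox{a.s.}
\]
Since $\xi$ is independent of $(S,H)$, Fubini's theorem and \eqref{eq:vol} yield $V_S(H)\ge\frac{\eta}{2}w_S\Vol(H)$. Hence $H=0$.
\end{proof}

The next two examples show that neither perturbation in (a) can be omitted. In both, $N=T=1$ and $I_1=\emptyset$. Let $u_n:=1-2^{-n}$ for $n\ge0$, and let $\bar u_n$ be the midpoint of $[u_n,u_{n+1}]$. Let $a$ be the continuous function with $a(u_n)=a(1)=0$ and $a(\bar u_n)=1/(n+1)$ which is linear in between.

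\begin{example}
\emph{No arbitrage under earlier information is not enough.} This adapts the known failure of the fundamental theorem for countably many assets, see Schachermayer~\cite{S92}. Let $\mb{G}$ be trivial, so that $\mb{G}^h=\mb{G}$. Let $f_n\in\{-1,1\}$ be independent with $P(f_n=-1)=2^{-n-1}$. Put $S:=f_na$ on $[u_n,u_{n+1}]$ and $S(1):=0$.

Every gain has the form $\sum_nc_nf_n$ for constants with $\sum_n|c_n|<\infty$. Each finite pattern of signs has positive probability, so a non-zero gain is negative with positive probability. Thus there is no arbitrage. However, \eqref{eq:mart} requires $\mb{E}_Q[f_n]=0$ for all $n$, while $f_n\to1$ a.s. Hence $\mc{M}^a(S,\mb{G})=\emptyset$.
\end{example}

\begin{example}
\emph{No arbitrage under perturbed prices is not enough.} Let $\zeta$ take each value in $\{0,1,\ldots,\infty\}$ with positive probability, and let $\xi$ be as above and independent of $\zeta$. Put $\chi_0:=1$ and $\chi_\infty:=0$. For $n\ge1$, let $\chi_n:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,u_{n-1}]$ and equal to $1$ on $[u_n,1]$. Define
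\[
S:=(1-\chi_\zeta)a+\chi_\zeta\xi,\qquad\mc{G}_t:=\sigma(\zeta\wedge n)\mbox{ for }t\in[u_n,u_{n+1}),\qquad\mc{G}_1:=\sigma(\zeta),
\]
with the null sets added. Note that $w_S\le2$.

On $\{\zeta=k\}$, a strategy $H$ is a deterministic function $H^k$, and $H^k=H^\infty$ on $[0,u_{k+1})$. If $H\ne0$, there is a finite $k$ such that $H^k\ne0$ and $H^k=0$ on $[0,u_k)$. Indeed, if $H^\infty=0$, take any $k$ with $H^k\ne0$. Otherwise take the first $k$ such that $H^\infty$ is not identically zero on $[0,u_{k+1})$. On $\{\zeta=k\}$, all trades then take place at the prices $\xi$. So $V_S(H)<-\frac12\Vol(H)$ with positive probability. By \eqref{eq:lip}, $(\tilde S,\mb{G})$ is free of arbitrage whenever $\|\tilde S-S\|\le w_S/4$.

Now let $Q\in\mc{M}^a(S,\mb{G})$. Since $S=a$ on $[0,u_{n+1}]$ when $\zeta\ge n+2$,
\[
0=\mb{E}_Q\big[1_{\{\zeta\ge n\}}(S(\bar u_n)-S(u_n))\big]\ge\frac{Q(\zeta=\infty)}{n+1}-2\,Q(\zeta\in\{n,n+1\}).
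\]
Summing over $n$ gives $Q(\zeta=\infty)=0$. Hence $\mc{M}^e(S,\mb{G})=\emptyset$.
\end{example}

\section{Strong duality}
\label{sec:duality}

We can now prove the continuous time version of the pricing formula in \cite{Dahl}, for an arbitrary set $I_1$.

\begin{theorem}
\label{thm:duality}
Assume that $(S,\mb{G})$ is robustly free of arbitrage. For every $\mc{F}$-measurable claim $B\ge0$,
\begin{equation}
\label{eq:dual}
\pi(B)=\sup_{Q\in\mc{M}^a(S,\mb{G})}\mb{E}_Q[B]=\sup_{Q\in\mc{M}^e(S,\mb{G})}\mb{E}_Q[B].
\end{equation}
If this value is finite, the infimum in \eqref{eq:primal} is attained.
\end{theorem}

\begin{proof}
Let $\beta$ be the first supremum. By Theorem~\ref{thm:main} there is $Q^*\in\mc{M}^e(S,\mb{G})$. Mixing any $Q\in\mc{M}^a(S,\mb{G})$ with a small multiple of $Q^*$ shows that the two suprema agree. Lemma~\ref{lem:weak} gives $\pi(B)\ge\beta$, so we may assume $\beta<\infty$.

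Since $\mc{H}(\mb{G})\subseteq\mc{H}(\mb{G}^h)$, the market $(S,\mb{G})$ has a volume bound $K$. So the cone $C$ in \eqref{eq:cone} is weak$^*$ closed. Put $f_n:=(B\wedge n-\beta)/w_S\in L^\infty$. For every non-zero $y\in C^\circ$, the measure \eqref{eq:Qy} lies in $\mc{M}^a(S,\mb{G})$, and therefore
\[
\mb{E}[yf_n]=\mb{E}[y/w_S]\,\big(\mb{E}_{Q_y}[B\wedge n]-\beta\big)\le0.
\]
By Theorem~\ref{thm:app}(ii), $f_n\in C$. Thus there are $H^n\in\mc{H}(\mb{G})$ with $\beta+V_S(H^n)\ge B\wedge n$. In particular $V_S(H^n)\ge-\beta w_S$, so $\Vol(H^n)\le\beta K$. Lemma~\ref{lem:compact} gives $H\in\mc{H}(\mb{G})$ with $\beta+V_S(H)\ge B$.
\end{proof}

\begin{remark}
Under the same assumption, suppose that $H^n\in\mc{H}(\mb{G})$, $V_S(H^n)\ge-cw_S$ and $V_S(H^n)\to f$ a.s. The last step of the proof shows that $f=V_S(H)$ for some $H\in\mc{H}(\mb{G})$. So passing to limits with a fixed credit line produces no new gains.
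\end{remark}

\section{Delayed and noisy information}
\label{sec:cfs}

Throughout this section, $\mc{O}\subseteq\mb{R}^N$ is an open convex set which is either bounded or a cone. The main cases are $(0,\infty)^N$ and $\mb{R}^N$. The process $S$ takes values in $\mc{O}$, starts at a constant $s_0$, and is adapted to a filtration $(\mc{F}_t)$ containing the null sets. The $\sigma$-algebra $\mc{F}_0$ need not be trivial. We make two assumptions.
\begin{enumerate}
\item[(CFS)] For each $t<T$, almost surely, the regular conditional law of $S|_{[t,T]}$ given $\mc{F}_t$ charges every open subset of $C([t,T],\mb{R}^N)$ that contains an $\mc{O}$-valued path starting at $S(t)$.
\item[(D)] There is $\delta\in(0,T]$ such that $\mc{G}_t\subseteq\mc{F}_{(t-\delta)^+}$ for all $t$.
\end{enumerate}
The first is the conditional full support condition of \cite{GRS}. It implies the same property on each interval $[t,u]$. It holds in $(0,\infty)$ for the Black--Scholes model and for geometric fractional Brownian motion with any Hurst parameter, see \cite[Section 4]{GRS}. Pakkanen~\cite{Pakkanen} verifies it for a range of stochastic volatility models.

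Condition (D) covers more than delays. Let $S$ satisfy (CFS) in its own filtration $(\mc{F}^S_t)$, and suppose that the seller observes, in real time, only
\[
Y(t)=\int_0^tS(u)\,du+\sigma W(t),
\]
where $\sigma>0$ and $W$ is an independent Brownian motion. By the Cameron--Martin theorem, $S$ and $Y$ are independent under an equivalent measure. By Bayes' formula, (CFS) is invariant under equivalent changes of measure. So (CFS) holds for $\mc{F}_t:=\mc{F}^S_t\vee\sigma(Y)$. Since $\mc{G}_T\subseteq\mc{F}_0$, condition (D) holds with $\delta=T$.

The following lemma says that the prices can move against any trades that are fixed in advance. For a partition $0=t_0<\cdots<t_m=T$, we write $J_j:=(t_j,t_{j+1}]$.

\begin{lemma}
\label{lem:steer}
Let $H$ be a right-continuous process of finite variation such that $H|_{[0,t_{j+1}]}$ is $\mc{F}_{t_j}$-measurable for every $j<m$. Let $D\subseteq\mc{O}$ be open and convex. Fix $k<m$ and $A\in\mc{F}_{t_k}$ with $P(A)>0$ and $S(t_k)\in D$ on $A$. For $k\le j<m$, let $a_j$ be a real $\mc{F}_{t_j}$-measurable variable with
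\[
a_j<\sup\Big\{\int_{J_j}\phi\cdot dH : \phi\in C([t_j,t_{j+1}],D)\Big\}\quad\mbox{on }A.
\]
Then there is an event $A'\subseteq A$ with $P(A')>0$ on which $S(t)\in D$ for all $t\ge t_k$, and $\int_{J_j}S\cdot dH>a_j$ for $k\le j<m$.
\end{lemma}

\begin{proof}
Put $A_k:=A$. Suppose that $A_j\in\mc{F}_{t_j}$ is a subset of $A$ with positive probability on which $S(t_j)\in D$. For $\omega\in A_j$, let $U(\omega)$ be the set of $\phi\in C([t_j,t_{j+1}],D)$ with $\int_{J_j}\phi\cdot dH(\omega)>a_j(\omega)$. It is open and non-empty.

The set $U(\omega)$ also contains a path starting at $S(t_j,\omega)$. To see this, replace $\phi\in U(\omega)$ by $(1-\chi)S(t_j,\omega)+\chi\phi$, where $\chi(t):=\min\{(t-t_j)/\gamma,1\}$. This path stays in $D$. Its integral converges to that of $\phi$ as $\gamma\downarrow0$, because $t_j\notin J_j$.

The integral defining $U(\omega)$ is $\mc{F}_{t_j}$-measurable in $\omega$ and continuous in $\phi$, hence jointly measurable. By (CFS), the event
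\[
A_{j+1}:=A_j\cap\{S|_{[t_j,t_{j+1}]}\in U\}\in\mc{F}_{t_{j+1}}
\]
has positive probability. Take $A':=A_m$.
\end{proof}

\begin{theorem}
\label{thm:cfs}
Under the assumptions of this section, $(S,\mb{G})$ is robustly free of arbitrage for every choice of $I_1$. In particular, there is $Q\sim P$ with $\mb{E}_Q[\|S\|]<\infty$ such that $\mb{E}_Q[S(t)|\mc{G}_t]$ is a $Q$-martingale, and Theorem~\ref{thm:duality} applies.
\end{theorem}

\begin{proof}
Choose $r>0$ such that $\mc{O}$ contains the closed ball with centre $s_0$ and radius $r$. Choose $R>\max\{1,|s_0|+r\}$, with $\mc{O}\subseteq\{|z|<R\}$ if $\mc{O}$ is bounded. We prove condition (a) for
\[
h:=\delta/2,\qquad\eps:=r/(8R).
\]
Fix a partition with mesh at most $h$ and a non-zero $H\in\mc{H}(\mb{G}^h)$. By (D), $\mc{G}^h_t\subseteq\mc{F}_{(t-h)^+}$, so $H$ has the measurability required in Lemma~\ref{lem:steer}. Put $\ell_j:=|dH|(J_j)$. We choose an index $k$, constants $c>0$ and $\lambda\ge1$, and an event $A\in\mc{F}_{t_k}$ of positive probability as follows.
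\begin{itemize}
\item If $P(H(0)\ne0)>0$, take $k=0$, $\lambda=1$ and $A=\{|H(0)|\ge c\}$ with $c$ small.
\item Otherwise, let $k$ be the first index with $P(\ell_k>0)>0$. Take
\[
A=\Big\{\ell_k\ge c,\ \sup_{t\le t_k}|S(t)|<\lambda R\Big\}
\]
with $c$ small. Here $\lambda=1$ if $\mc{O}$ is bounded, and $\lambda$ is large if $\mc{O}$ is a cone.
\end{itemize}
Let $\ell:=\sum_{j\ge k}\ell_j$. Since $H(T)=0$, we have $|H(0)|\le\ell$. In both cases, almost surely on $A$,
\[
\ell\ge c,\qquad\Vol(H)\le2\ell,\qquad\int_{[0,t_k]}(S-\lambda s_0)\cdot dH=0.
\]
The set $D:=\mc{O}\cap\{|z|<\lambda R\}$ contains the closed ball with centre $\lambda s_0$ and radius $\lambda r$. We may therefore apply Lemma~\ref{lem:steer} with
\[
a_j:=\lambda s_0\cdot\big(H(t_{j+1})-H(t_j)\big)+\lambda r\ell_j-\frac{\lambda rc}{2m}.
\]
On the resulting event $A'$ we have $w_S\le2\lambda R$. Since $dH$ has total mass $0$, on $A'$
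\[
V_S(H)=-\int_{[0,T]}(S-\lambda s_0)\cdot dH<-\lambda r\ell+\frac{\lambda rc}{2}\le-\frac{\lambda r}{4}\Vol(H)\le-\eps w_S\Vol(H).
\]
By \eqref{eq:lip}, $H$ loses money on $A'$ in every $(\eps,h)$-perturbation. This proves (a). The measure $Q$ comes from Theorem~\ref{thm:main} with $I_1=\emptyset$.
\end{proof}

For positive prices we can describe all superhedges. The seller buys shares at time $0$ and afterwards only sells.

\begin{theorem}
\label{thm:sell}
Assume in addition that $\mc{O}=(0,\infty)^N$. Let $H$ be any trading strategy, with no restriction on its sign or volume, such that $v+V_S(H)\ge0$ a.s. Then each $H_i$ is non-negative and non-increasing on $[0,T]$, and $H(0)\cdot s_0\le v$.

Consequently, for $B\ge0$ the price $\pi(B)$ does not depend on $I_1$. It does not change if borrowing is forbidden, or if strategies with finite but unbounded volume are allowed.
\end{theorem}

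\begin{proof}
We use Lemma~\ref{lem:steer} with $D=\mc{O}$ and mesh at most $\delta$. Any negative constant is an allowed value of $a_j$, as one sees by taking $\phi$ constant and close to $0$.

Fix $i$ and $k$. Let $A\in\mc{F}_{t_k}$ be the event that the measure $dH_i$ has a non-zero positive part on $J_k$. On $A$ there is a continuous $\psi\ge0$ with $\int_{J_k}\psi\,dH_i>0$. The paths $s_0+n\psi e_i$ show that the supremum in the lemma is infinite for $j=k$. If $P(A)>0$, we may thus take
\[
a_k:=v+1-\int_{[0,t_k]}S\cdot dH,\qquad a_j:=-1/m\quad\mbox{for }j>k.
\]
This gives $v+V_S(H)<0$ on $A'$, a contradiction. So $H_i$ is non-increasing, and it is non-negative because $H_i(T)=0$.

Next, let $\eta>0$ and $A:=\{H(0)\cdot s_0>v+\eta\}$. If $P(A)>0$, the choice $k=0$ and $a_j=-\eta/m$ for all $j$ gives the same contradiction. Hence $H(0)\cdot s_0\le v$.

It follows that the bond holding is non-negative at all times. Moreover, $\Vol(H)\le2\sum_iH_i(0)\le2v/\min_iS_i(0)$. Since every superhedge of $B\ge0$ satisfies the hypothesis, the statements about $\pi(B)$ follow.
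\end{proof}

We next show that the price does not depend on the law of $S$. Let $\mc{W}$ be the set of continuous paths $x:[0,T]\to\mc{O}$ with $x(0)=s_0$, equipped with the uniform distance. Let $X$ be its coordinate process and $\mc{X}_t:=\sigma(X(u):u\le t)$. Denote by $\mc{R}_\delta$ the set of \emph{all} Borel probability measures $\mu$ on $\mc{W}$ such that $\mb{E}_\mu[\|X\|]<\infty$ and \eqref{eq:mart} holds for $X$ and the filtration $(\mc{X}_{(t-\delta)^+})$.

A \emph{pathwise strategy} is a strategy $L$ on $\mc{W}$, adapted to this filtration, which obeys the sign constraints and has uniformly bounded volume on all paths. For $\theta\in(0,1)$, let $x^\theta(t):=x((t/\theta)\wedge T)$ be the path $x$ run slightly faster.

\begin{theorem}
\label{thm:free}
In addition to (CFS) and (D), assume that $S((t-\delta)^+)$ is $\mc{G}_t$-measurable for all $t$. Let $F:\mc{W}\to[0,\infty)$ be lower semi-continuous. Then
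\begin{equation}
\label{eq:free}
\pi(F(S))=\sup_{\mu\in\mc{R}_\delta}\mb{E}_\mu[F].
\end{equation}
Suppose moreover that $F$ is uniformly continuous and that $F(x^\theta)\to F(x)$ uniformly as $\theta\uparrow1$. Then for every $v'>\pi(F(S))$ there is a pathwise strategy $L$ with $v'+V_X(L)\ge F$ on all of $\mc{W}$.
\end{theorem}

The measurability assumption is automatic if $\delta=T$, so the theorem includes the noisy observations above.

\begin{proof}
If $Q\in\mc{M}^a(S,\mb{G})$, the tower property shows that the $Q$-law of $S$ belongs to $\mc{R}_\delta$. So \eqref{eq:dual} gives ``$\le$'' in \eqref{eq:free}.

For the converse, let $v+V_S(H)\ge F(S)$ a.s., where $H\in\mc{H}(\mb{G})$ and $\Vol(H)\le K$. Fix $\theta\in(0,1)$, $\eta>0$ and a partition with mesh at most $(1-\theta)\delta$. We will average $H$ over scenarios in which $S$ stays close to a given path. For $x\in\mc{W}$ let
\[
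A_j^x:=\Big\{\sup_{t_j\le t\le t_{j+1}}|S(t)-x^\theta(t)|<\eta\Big\},\qquad p_j^x:=P(A_j^x\,|\,\mc{F}_{t_j}),
\]
where $p_j^x$ is computed from a fixed regular conditional law. Put $Z_j^x:=1_{A_j^x}/p_j^x$ if $p_j^x>0$, and $Z_j^x:=1$ otherwise. Then $Z_j^x$ is a jointly measurable function of $x^\theta|_{[t_j,t_{j+1}]}$ and $\omega$. It is $\mc{F}_{t_{j+1}}$-measurable, and $\mb{E}[Z_j^x|\mc{F}_{t_j}]=1$. Hence
\[
\frac{dP^x}{dP}:=\prod_{j<m}Z_j^x
\]
defines a probability measure $P^x\ll P$.

\medskip
\emph{Claim 1:} For every $x$, $\|S-x^\theta\|<\eta$ holds $P^x$-a.s.

\smallskip
\emph{Proof of Claim 1:} Suppose that $|S(t_j)-x^\theta(t_j)|<\eta$, which is true for $j=0$. Let $\chi$ be as in the proof of Lemma~\ref{lem:steer}. The path $(1-\chi)S(t_j)+\chi x^\theta$ starts at $S(t_j)$ and stays in $\mc{O}$. For small $\gamma$, its distance from $x^\theta$ on $[t_j,t_{j+1}]$ is less than $\eta$. By (CFS), $p_j^x>0$ a.s.\ on the event considered, and there $Z_j^x$ vanishes outside $A_j^x$. By induction, every $A_j^x$ occurs $P^x$-a.s.

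\medskip
\emph{Claim 2:} Put $L(t,x):=\mb{E}_{P^x}[H(\theta t)]$ for $t<T$, and $L(T,x):=0$. Then $L$ is a pathwise strategy.

\smallskip
\emph{Proof of Claim 2:} Right-continuity, the sign constraints and the bound $K$ on the volume are preserved by averaging. To check adaptedness, let $t_k$ be the first partition point with $t_k\ge(\theta t-\delta)^+$. By (D), $H(\theta t)$ is $\mc{F}_{t_k}$-measurable, so
\[
L(t,x)=\mb{E}\Big[H(\theta t)\prod_{j<k}Z_j^x\Big].
\]
This is a measurable function of $x^\theta|_{[0,t_k]}$. If $\theta t\le\delta$, then $k=0$ and the function is constant. Otherwise
\[
t_k\le\theta t-\delta+(1-\theta)\delta=\theta(t-\delta),
\]
so it depends only on $x|_{[0,t-\delta]}$.

\medskip
Since $x^\theta=x(T)$ on $[\theta T,T]$ and $H(T)=0$, a change of variables and Fubini's theorem give $V_X(L)(x)=\mb{E}_{P^x}[V_{x^\theta}(H)]$. The superhedging inequality holds $P^x$-a.s. Hence, by Claim 1 and \eqref{eq:lip},
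\begin{equation}
\label{eq:path}
v+\eta K+V_X(L)(x)\ge\mb{E}_{P^x}[F(S)]\qquad\mbox{for every }x\in\mc{W}.
\end{equation}
The functions $F_n(x):=n\wedge\inf_{z\in\mc{W}}\{F(z)+n\|x-z\|\}$ are bounded and $n$-Lipschitz, and they increase to $F$. By Claim 1, the right side of \eqref{eq:path} is at least $F_n(x^\theta)-n\eta$.

Let $\mu\in\mc{R}_\delta$. The proof of Lemma~\ref{lem:weak} shows that $\mb{E}_\mu[V_X(L)]\le0$. Therefore
\[
\mb{E}_\mu[F_n(X^\theta)]\le v+(K+n)\eta.
\]
Letting $\eta\downarrow0$, then $\theta\uparrow1$ and finally $n\to\infty$ gives $\mb{E}_\mu[F]\le v$. This proves \eqref{eq:free}.

Under the additional assumptions on $F$, the right side of \eqref{eq:path} tends to $F(x)$ uniformly as $\eta\downarrow0$ and $\theta\uparrow1$. Starting from a superhedge with $v<v'$ proves the last assertion.
\end{proof}

\begin{remark}
Let $I_1=\emptyset$. If $Z$ is an integrable $\mc{O}$-valued variable with mean $s_0$, then the law of $t\mapsto s_0+\min\{t/\delta,1\}(Z-s_0)$ belongs to $\mc{R}_\delta$. So the terminal laws in \eqref{eq:free} are exactly the laws on $\mc{O}$ with mean $s_0$. For a lower semi-continuous $g\ge0$, the price of $g(S(T))$ is therefore the concave envelope of $g$ at $s_0$. This is the value found in \cite{DZ} for the Black--Scholes model.
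\end{remark}

\begin{example}
For path-dependent claims, the length of the delay matters. In the setting of Theorem~\ref{thm:free}, let $N=1$, $\mc{O}=(0,\infty)$, $s_0=1$ and $0<T_1<T_2<T_3\le T$. Consider
\[
B=S(T_2)1_{\{S(T_1)>1\}}+S(T_3)1_{\{S(T_1)<1\}}.
\]

Suppose first that $\delta\le T_2-T_1$. The seller learns $S(T_1)$ by time $T_2$, so she can buy one share and sell it at the relevant date. Hence $\pi(B)\le1$. Taking $\mu$ in \eqref{eq:free} to be the law of a driftless geometric Brownian motion gives $\pi(B)=1$.

Now suppose that $\delta>T_2-T_1$. Buying two shares and selling one at each of the dates $T_2$ and $T_3$ shows that $\pi(B)\le2$. Choose $c\in(0,1)$ and $0<\gamma<\min\{T_1,T_3-T_2\}$ with $T_2-T_1+2\gamma<\delta$. Let $\psi$ be continuous with $\|\psi\|=c$ and
\[
\psi=0\mbox{ on }[0,T_1-\gamma],\qquad\psi=c\mbox{ on }[T_1,T_2],\qquad\psi=-c\mbox{ on }[T_2+\gamma,T].
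\]
Let $\mu$ give probability $1/2$ to each of the paths $1+\psi$ and $1-\psi$. By the time a delayed observer can tell them apart, both are constant. Thus $\mu\in\mc{R}_\delta$. The claim pays $1+c$ on both paths, and letting $c\uparrow1$ gives $\pi(B)=2$.

These two prices hold in the Black--Scholes model and in every fractional Black--Scholes model, whatever the drift, the positive volatility and the Hurst parameter.
\end{example}

\section{Conclusions}
\label{sec:concl}

For continuous prices and strategies of bounded volume, robust absence of arbitrage is equivalent to robust existence of martingale measures for the optional projection. It also gives strong duality with attained hedges. For positive processes with a fixed initial value and conditional full support, any fixed positive delay is enough for these conclusions.

Two questions remain open. Continuity of the prices is used in Lemma~\ref{lem:compact}, and we have not treated jumps. Also, our martingale measures come from a separation argument, which gives no control of their densities. It would be useful to know when they can be chosen with finite relative entropy, and how fast this entropy must grow as the delay tends to zero.

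\appendix

\section{Convex duality for cones in $L^\infty$}

Pair $L^\infty$ with $L^1$ by $\langle f,y\rangle=\mb{E}[fy]$. The polar of a cone $C\subseteq L^\infty$ is
\[
C^\circ:=\{y\in L^1 : \mb{E}[fy]\le0\mbox{ for all }f\in C\}.
\]
The three statements below are a consequence of the Krein--\v{S}mulian theorem, the bipolar theorem and the Kreps--Yan theorem, respectively. See Delbaen and Schachermayer~\cite{DS} and \cite[Chapter 5]{DSbook}.

\begin{theorem}
\label{thm:app}
Let $C\subseteq L^\infty$ be a convex cone containing $-L^\infty_+$, so that $C^\circ\subseteq L^1_+$.
\begin{enumerate}
\item[(i)] If $C$ contains the limit of each of its uniformly bounded, a.s.\ convergent sequences, then $C$ is weak$^*$ closed.
\item[(ii)] If $C$ is weak$^*$ closed, then $f\in L^\infty$ belongs to $C$ if and only if $\mb{E}[fy]\le0$ for all $y\in C^\circ$.
\item[(iii)] If $C$ is weak$^*$ closed and $C\cap L^\infty_+=\{0\}$, then $C^\circ$ contains an a.s.\ strictly positive element.
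\end{enumerate}
\end{theorem}

\end{document}
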